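# Training Curves for Sigmoid Superpositions: Sharp Error Bounds for Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A superposition of $n$ logistic sigmoids in $d\ge2$ variables, with arbitrary real weights, is controlled on the unit ball by its values along a single curve of finite length. The curve does not depend on the weights and is allowed to leave the ball. The infimum, over such curves, of the worst-case ratio between the maximum on the ball and the maximum on the curve is exactly the largest odd integer not exceeding $n$. A ratio of at most $2n-1+\varepsilon$ is achieved with length $d^{3/2}$ times a polynomial in $n/\varepsilon$, and the exponent $3/2$ cannot be lowered.

## 1 Introduction

Networks with one hidden layer represent a function of $\xi\in\mathbb R^d$ in the form
$$F(\xi)=c_0+\sum_{i=1}^n c_i\,\sigma(a_i\cdot\xi+b_i),\tag{1}$$
where the base function is, for instance, the sigmoid $\sigma(t)=1/(1+e^{-t})$ or the Gaussian $\sigma(t)=e^{-t^2}$. Tyukin, van Leeuwen and Prokhorov [1] realized sigmoid superpositions as outputs of logistic differential equations and adjusted their parameters by adaptive tracking. To handle several inputs, they let $\xi$ move along a curve. They suggested, on intuitive grounds, that a more complex curve gives a better approximation over the domain.

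A curve of finite length misses almost every point, however, and the weights in (1) may be arbitrarily large. We therefore ask whether any such curve turns a small tracking error into a small error everywhere in the domain, and how much accuracy is necessarily lost.

For exact data the identification problem is well understood. A minimal sigmoid network is determined, up to symmetries, by the function it computes [2]. The members of an analytic family with $r$ parameters are separated by $2r+1$ generic samples [3], and explicit finite sets with this property are known for sigmoid superpositions [4]. Universal inputs play the same role for analytic control systems [5]. These results give no error bounds.

The closest result on stability is due to Grohs and Trödler [6]. For tanh networks of any depth, they bound the uniform error by a constant times the error at $2r+1$ generic points. The parameters must lie in a compact set of nondegenerate networks, and the constant depends on that set. Some such restriction is necessary for point samples, because two steep parallel sigmoids form a thin ridge that avoids any given finite set.

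Stable sampling along curves has been studied for bandlimited functions [7], and discretization of the uniform norm for linear spaces of finite dimension [8]. The class (1) has neither a bandwidth nor a finite linear dimension. We are not aware of an earlier estimate from values on a curve that holds for all weights.

We prove that such an estimate exists and find its best constant. For $d\ge 2$ the constant is the largest odd integer not exceeding $n$ for the sigmoid, and $2n-1$ for the Gaussian. The starting point is a mean value formula for sums of ridge functions, whose norm does not depend on how close their directions are. The curve is then assembled from random segments.

Section 2 states the problem. Section 3 treats functions in the plane that are bounded on most horizontal lines, and Section 4 gives the results on curves. Section 5 discusses their scope, Section 6 presents the extremal examples, and Section 7 concludes. The proofs are in the Appendix.

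## 2 Problem Formulation

Let $\mathcal S_n$ and $\mathcal G_n$ be the classes (1) for the sigmoid and the Gaussian, with arbitrary $a_i\in\mathbb R^d$ and $b_i,c_i\in\mathbb R$. Given a Lipschitz input $\xi(t)$, $t\in[0,T]$, consider the logistic system
$$\dot x_i=(a_i\cdot\dot\xi)\,x_i(1-x_i),\qquad x_i(0)=\sigma(a_i\cdot\xi(0)+b_i).\tag{2}$$
Its output $c_0+\sum c_ix_i(t)$ equals $F(\xi(t))$ with $F\in\mathcal S_n$. One run of (2) thus reveals $F$ on the curve $\Gamma=\xi([0,T])$. At unit speed, the duration of the run is the length of $\Gamma$.

Let $B$ be the closed unit ball of $\mathbb R^d$. The *gain* of $\Gamma$ for a class is the least $\Lambda$ such that every $F$ in the class satisfies
$$\max_B|F|\le\Lambda\max_\Gamma|F|.\tag{3}$$
If no such $\Lambda$ exists, the gain is infinite. The curve need not lie in $B$. We want to know how small the gain can be, and how long a curve of small gain must be.

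Put
$$\Lambda_n=\begin{cases}n,& n\text{ odd},\\ n-1,& n\text{ even},\end{cases}\qquad n\ge1,$$
and $\Lambda_0=1$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. We write $|E|$ for Lebesgue measure and $\|\mu\|$ for total variation, and set $Q=[-1,1]^2$.

## 3 Superpositions Bounded on Most Lines

By a *ridge sum* we mean a function
$$F(s,y)=\sum_{i=1}^n\phi_i(s-\theta_iy),\qquad -1\le\theta_1\le\dots\le\theta_n\le1,\tag{4}$$
with continuous $\phi_i:\mathbb R\to\mathbb R$. We call the $\theta_i$ its *slopes*. The $i$-th term is constant along $v_i=(\theta_i,1)$.

Let $Z,Z'$ be independent standard Cauchy variables. Let $\nu_i$ be the law of $Zv_i$, and $\nu_i'$ the law of $\frac12Z(v_{i+1}+v_i)+\frac12Z'(v_{i+1}-v_i)$. Define
$$\nu=\sum_{i=1}^n\nu_i-\sum_{i=1}^{n-1}\nu_i',\qquad t_*(\omega)=\min_i|\omega\cdot v_i|.$$

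**Lemma 1.** *The Fourier transform of $\nu$ is $e^{-t_*(\omega)}$. If the $\phi_i$ are bounded, then $F(0)=\int F\,d\nu$.*

The $\nu_i'$ are classical bivariate Cauchy laws [9]. What matters here is that $\|\nu\|\le2n-1$ for all slopes. The usual finite-difference identity for ridge sums (see [10]) gives $2^n-1$ instead.

We need a local form of Lemma 1 that tolerates missing lines.

**Assumption 1.** *$F$ is a ridge sum (4), and $|F(s,y)|\le1$ for all $(s,y)\in Q$ with $y\notin E$, where $|E|\le p$.*

**Theorem 1.** *Let $0<\varepsilon<1$, and let Assumption 1 hold with $p=c\,\varepsilon^3n^{-9}$. Then $|F(0)|\le2n-1+\varepsilon$.*

For sigmoids the constant drops by about one half.

**Theorem 2.** *For every $n\ge1$ and $\varepsilon>0$ there is $p=p(n,\varepsilon)>0$ with the following property. If Assumption 1 holds and each $\phi_i(t)$ is a constant plus a sigmoid term $c_i\sigma(\alpha_it+b_i)$, then $|F(0)|\le\Lambda_n+\varepsilon$.*

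**Remark 1.** Neither theorem assumes a bound on the individual terms. They may be very large and nearly cancel, at several scales at once.

## 4 Design of the Training Curve

Suppose a superposition exceeds the bound of Theorem 1 or 2 at some point of $B$. By restricting it to a random plane through that point, we find that it exceeds $1$ in modulus somewhere on a random segment, with a probability bounded below independently of $d$ and of the weights. A counting argument, modelled on that of Karpinski and Macintyre [11], then shows that one finite family of segments serves all weights.

**Theorem 3.** *Let $n,d\ge1$ and $0<\varepsilon<1$.*

*(a) For each of the classes $\mathcal S_n$, $\mathcal G_n$ there is a closed polygonal curve in $\mathbb R^d$ with gain at most $2n-1+\varepsilon$ and length at most $d^{3/2}(2n/\varepsilon)^C$.*

*(b) For $\mathcal S_n$ there is a closed polygonal curve in $\mathbb R^d$ with gain at most $\Lambda_n+\varepsilon$ and length at most $C(n,\varepsilon)\,d^{3/2}$.*

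**Theorem 4.** *Let $n\ge1$, $d\ge2$, and let $\Gamma\subset\mathbb R^d$ be a curve of finite length $\ell$.*

*(a) The gain of $\Gamma$ is at least $\Lambda_n$ for $\mathcal S_n$ and at least $2n-1$ for $\mathcal G_n$.*

*(b) If the gain is finite for either class, then $\ell\ge c\max(d^{3/2},\sqrt n)$.*

For $d\ge2$, the infimum of the gain is therefore exactly $\Lambda_n$ for sigmoids and $2n-1$ for Gaussians. The term $d^{3/2}$ in Theorem 4(b) comes from a geometric theorem of Nazarov [12].

Applying (3) to a difference of two superpositions gives the following.

**Corollary 1.** *Let $\Gamma$ have gain $\Lambda<\infty$ for $\mathcal S_{n+n'}$, and let a function $g$ differ by at most $\eta$ on $B\cup\Gamma$ from some member of $\mathcal S_{n'}$. If $F\in\mathcal S_n$ and $|F-g|\le\delta$ on $\Gamma$, then*
$$|F-g|\le\Lambda\delta+(\Lambda+1)\eta\quad\text{on }B.$$

**Remark 2.** Let both the reference and the model be systems (2) with $n$ equations and fixed parameters. Along a suitable curve, a tracking error of at most $\delta$ implies an error of at most $(2n-1+\varepsilon)\delta$ on $B$. For $d\ge2$, no curve of finite length gives a factor below $2n-1$, because every member of $\mathcal S_{2n}$ is a difference of two members of $\mathcal S_n$.

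## 5 Discussion

The curves of Theorem 3 travel far from $B$. This can be avoided at the expense of length. Let $K$ be compact and let $\Omega\supset K$ be open and connected. Both classes are invariant under affine changes of variables. We may therefore cover $K$ by small balls, take a scaled copy of the curve for each ball, and join the copies inside $\Omega$. The resulting curve lies in $\Omega$ and satisfies (3), with the same $\Lambda$ and with $K$ in place of $B$.

Theorem 1 allows arbitrary profiles $\phi_i$, but Theorem 3 cannot, even for two terms. Let $d\ge2$. A curve of finite length meets some hyperplane $\xi_1=\tau$, $|\tau|<1$, in finitely many points, with second coordinates $y_j$. By Dirichlet's theorem there are arbitrarily large $\omega$ for which all $\omega y_j$ are as close to $2\pi\mathbb Z$ as we wish. Let $\phi$ be the cosine multiplied by a very wide smooth cutoff. For large $\lambda$, the function
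$$\phi(\lambda(\xi_1-\tau))-\phi(\lambda(\xi_1-\tau)+\omega\xi_2)$$
is arbitrarily small on the curve, yet equals $2$ at $(\tau,\pi/\omega,0,\dots,0)\in B$. The proof of Theorem 3 must therefore use a property of the base function. It uses the fact that the sigmoid and the Gaussian solve polynomial differential equations of first order.

## 6 Examples

The following examples prove Theorem 4(a). They depend on the first two coordinates only. The projection of $\Gamma$ to this plane is compact and has zero area, so it misses some point $z$ of the open unit disc. Write $u=(\xi_1,\xi_2)-z$.

### 6.1 Example 1

Let $m=\Lambda_n$ and $e_i=(\cos(2\pi i/m),\sin(2\pi i/m))$. Since $\tanh t=2\sigma(2t)-1$, the function
$$F_\lambda=\sum_{i=1}^m\tanh\big(\lambda\,e_i\cdot u+\sqrt\lambda\big)$$
belongs to $\mathcal S_n$. Its value at $u=0$ tends to $m$ as $\lambda\to\infty$.

As $m$ is odd, the lines $e_i\cdot u=0$ are distinct. At a point $u\ne0$ of the $i$-th line, the signs of $e_{i+l}\cdot u$ and $e_{i-l}\cdot u$ cancel. Hence $\sum_i\operatorname{sgn}(e_i\cdot u)=\pm1$ in each open sector, and near each line the other $m-1$ terms have sum $o(1)$. Thus $\max_\Gamma|F_\lambda|\le1+o(1)$, and the gain is at least $m$.

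### 6.2 Example 2

Take pairwise nonparallel unit vectors $e_1,\dots,e_n$, and put
$$F_\lambda=-1+2\sum_{i=1}^n e^{-(\lambda e_i\cdot u)^2}.$$
This function equals $2n-1$ at $u=0$. Away from $u=0$, all but at most one of the exponentials are $o(1)$ at each point. Again $\max_\Gamma|F_\lambda|\le1+o(1)$.

## 7 Conclusion

A single run of finite length bounds the uniform error of a sigmoid superposition of given size, with no restriction on the weights. For $n\ge2$, no finite set of points does so. With two or more inputs, making the curve more complex can lower the gain toward $\Lambda_n$, but not below it.

Two quantitative problems remain. The proof of Theorem 2 uses compactness, so we do not know whether gain $\Lambda_n+\varepsilon$ is possible with length polynomial in $n$. The best power of $n$ in Theorem 3(a) is also undetermined. Our results concern what a fit along the curve guarantees, and do not provide an algorithm for finding the fit.

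## 8 Appendix

### Lemma 1 proof

The numbers $\omega\cdot v_i$ are monotone in $i$, so $t_i=|\omega\cdot v_i|$ is first nonincreasing and then nondecreasing. For every function $\chi$, cancellation therefore gives
$$\sum_{i=1}^n\chi(t_i)-\sum_{i=1}^{n-1}\chi(\max(t_i,t_{i+1}))=\chi(t_*).\tag{5}$$
We have $\hat\nu_i=e^{-t_i}$. The identity
$$\tfrac12|a+b|+\tfrac12|a-b|=\max(|a|,|b|)\tag{6}$$
gives $\hat\nu_i'=e^{-\max(t_i,t_{i+1})}$. Hence $\hat\nu=e^{-t_*}$.

In particular, $\hat\nu=1$ on the line spanned by $(1,-\theta_i)$. So the image of $\nu$ under $(s,y)\mapsto s-\theta_iy$ is the Dirac measure $\delta_0$, and the $i$-th term of $F$ integrates to $\phi_i(0)$. ∎

### Theorem 1 proof

We first obtain a crude bound, then make the measure of Lemma 1 compactly supported, and finally improve the crude bound by iteration.

**Lemma 2.** *Let $F$ be a ridge sum, $\rho>0$ and $|E|<\rho/(2n^2)$.*

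*(i) If $|F|\le1$ at the points of $\rho Q$ with $y\notin E$, then $|F|\le2^n$ on $\frac\rho2Q$.*

*(ii) If $|F|\le1$ at the points of the strip $|y|\le\rho$ with $y\notin E$, then $|F|\le2^n$ on the whole strip.*

*Lemma 2 proof.* For $x=(s,y)$ and every $h$,
$$\sum_{S\subset\{1,\dots,n\}}(-1)^{\#S}F\Big(x+h\sum_{i\in S}v_i\Big)=0.$$
The points with $S\neq\emptyset$ have heights $y+lh$, $1\le l\le n$. The set of $h$ for which one of these heights lies in $E$ has measure at most $n|E|$. We can therefore choose $h$ outside this set with $|h|<\rho/(2n)$ and $hy\le0$. In both cases, all terms with $S\neq\emptyset$ are then at most $1$ in modulus. ∎

**Lemma 3.** *Let $\mu=\delta_0-\nu$ and $0<\eta<1$. There is a measure $\tilde\mu$ supported in $RQ$, $R=Cn^2/\eta^2$, that annihilates all ridge sums with the given slopes and satisfies $\|\tilde\mu-\mu\|\le Cn\eta$.*

*Lemma 3 proof.* We modify $\mu$ three times.

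First we make its transform vanish on strips. Fix a smooth $\psi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$g(t)=\eta^{-1}(1-e^{-\eta t})\psi(t).$$
The function $g(|u|+|v|)$ and its weak derivatives $\partial_u$, $\partial_v$, $\partial_u\partial_v$ are bounded in $L^2(\mathbb R^2)$, uniformly in $\eta$. By the Plancherel and Cauchy–Schwarz inequalities, it is the Fourier transform of a measure of norm at most $C$. Composition with a linear map preserves this property. By (5) and (6), the formula
$$\hat\mu_1=1-e^{-t_*}-\eta\,g(t_*/\eta)$$
thus defines a measure with $\|\mu_1-\mu\|\le Cn\eta$. Its transform vanishes where $t_*\le\eta$.

Next we make the tails small. Put $k=\lceil n/\eta\rceil$, $\operatorname{sinc}t=(\sin t)/t$, and
$$w(s,y)=\operatorname{sinc}^k\!\Big(\frac{\eta s}{4k}\Big)\operatorname{sinc}^k\!\Big(\frac{\eta y}{4k}\Big),\qquad\mu_2=w\mu_1.$$
The function $w$ is the Fourier transform of a symmetric probability measure on $\frac\eta4Q$. Hence $\hat\mu_2=0$ where $t_*\le\eta/2$, and $0\le1-w(x)\le\min(2,\eta^2|x|^2)$. Under each $\nu_i$ and $\nu_i'$, both coordinates are Cauchy variables of scale at most $1$. It follows that $\|(1-w)\mu\|\le Cn\eta$, and so $\|\mu_2-\mu\|\le Cn\eta$.

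Outside $(16k/\eta)Q$ we have $|w|\le4^{-k}$. The restriction $\mu_3$ of $\mu_2$ to this square therefore satisfies $\|\mu_3-\mu_2\|\le Cn4^{-k}$.

Finally we restore exact annihilation. Let $u_i$ be the uniform probability measure on the segment $[-T,T]v_i$, and write $t=\omega\cdot v_i$. If a measure $\kappa$ has $\hat\kappa=0$ for $|t|\le\eta/2$, then
$$\widehat{\kappa*u_i}=\hat\kappa\,\sin(Tt)\,\frac{1-\psi(4t/\eta)}{Tt}.$$
The function $(1-\psi(t))/t$ and its derivative are in $L^2$, so it is the transform of a finite measure. This gives the Bohr-type inequality $\|\kappa*u_i\|\le C\|\kappa\|/(\eta T)$. Choose $T=4C/\eta$, and let $\rho_i$ be the $k$-fold convolution power of $u_i$. Then $\|\mu_2*\rho_i\|\le Cn4^{-k}$.

Put
$$D_i=(\delta_0-\rho_1)*\dots*(\delta_0-\rho_i),\qquad D_0=\delta_0,\qquad\tilde\mu=\mu_3*D_n.$$
The factor $\delta_0-\rho_i$ annihilates the $i$-th term of (4) and all its translates. The support of $\tilde\mu$ lies in $(16k/\eta+nkT)Q\subset RQ$. Since $\|D_i\|\le2^i$ and $\delta_0-D_n=\sum_i\rho_i*D_{i-1}$, we obtain
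$$\|\tilde\mu-\mu_2\|\le Cn2^n4^{-k}\le Cn\eta.\qquad∎$$

We now prove the theorem. Take $R\ge n^2$ from Lemma 3, put $h=1/(2nR)$, and suppose $|E|\le h\eta$. For $0\le l\le n$, let $A_l$ be the maximum of $|F|$ on $Q_l=(\frac12-\frac l{2n})Q$. Lemma 2 gives $A_0\le2^n$.

If $x\in Q_{l+1}$, then $x+hRQ\subset Q_l$, and $z\mapsto F(x+hz)$ is a ridge sum with the same slopes. Hence
$$|F(x)|\le\int_{RQ}|F(x+hz)|\,d|\nu|(z)+A_l\|\tilde\mu-\mu\|.$$
Under each $\nu_i$ and $\nu_i'$, the second coordinate is standard Cauchy. The points $z$ for which the height of $x+hz$ lies in $E$ therefore have $|\nu|$-measure at most $(2n-1)|E|/(\pi h)\le n\eta$. Consequently
$$A_{l+1}\le2n-1+C_1n\eta A_l$$
with an absolute constant $C_1\ge1$. Choosing $\eta=\varepsilon/(8C_1n^2)$, we get
$$|F(0)|=A_n\le\frac{2n-1}{1-\varepsilon/(8n)}+\Big(\frac{\varepsilon}{4n}\Big)^n\le2n-1+\varepsilon.$$
With this choice, $h\eta=c\,\varepsilon^3n^{-9}$. ∎

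### Theorem 2 proof

We replace the sigmoid by $\tanh$ and argue with sequences. Lemma 4 shows that units whose transitions lie elsewhere cannot create a sharp feature, whatever their coefficients. Lemma 5 separates the remaining units into groups. An induction on the size of a group then gives the constant.

In a unit $c\tanh(\alpha t+b)$, we call $|\alpha|$ the *rate* and $-b/\alpha$ the *centre*.

**Lemma 4.** *Let the functions*
$$h_k(t)=c_{0,k}+\sum_{i=1}^nc_{i,k}\tanh(\alpha_{i,k}t+b_{i,k})$$
*be uniformly bounded on compact subsets of an open interval $I$. Suppose that each unit is either slow, with bounded rate, or fast, with rate tending to infinity and centre outside $I$.*

*(i) The derivatives $h_k'$ are uniformly bounded on compact subsets of $I$.*

*(ii) If all units are fast, with centres to the right of $I$, then $h_k-h_k(-\infty)\to0$ locally uniformly in $I$.*

*Lemma 4 proof.* Constants in this proof may depend on $n$ and on fixed auxiliary numbers. Write $\|h\|_*=\max_{[-1,1]}|h|$.

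Fix $K>1$. Consider sums $h$ of a constant and at most $n$ units of rate at most $1$, with no poles in the complex disc $|z|<K$. Such a sum is rational in $c_i$, $e^{2b_i}$ and $e^{2\alpha_iz}$, with $\alpha_iz$ bounded. The family is thus globally subanalytic. By uniform finiteness [13], its nonconstant members take each value at most $V=V(n,K)$ times in the disc.

Cartwright's theorem [14, Chapter 2] bounds a $V$-valent function on each smaller disc by a constant times $\max_{l\le V}|h^{(l)}(0)|$. The members for which this maximum equals $1$ therefore form a normal family. No limit of this family vanishes identically on $[-1,1]$. Hence
$$\max_{|z|\le K'}|h|\le C(n,K,K')\,\|h\|_*\qquad(K'<K).\tag{7}$$
This use of valence follows the theory of Bernstein classes [15].

We argue by induction on the number of fast units, passing to subsequences freely. If there are none, rescale so that the rates are at most $1$. Then (7) with $K=3/2$ and Cauchy's estimate give (i).

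Otherwise let $\lambda_k\to\infty$ be the largest rate. We may assume that each rate is either $o(\lambda_k)$ or at least $\kappa\lambda_k$, for a fixed $\kappa>0$. We may also assume that the centre of each fast unit stays on one side of $I$. Write
$$h_k=T^++T^-+S.$$
Here $T^+$ is the sum of the units of rate at least $\kappa\lambda_k$ with centres to the right of $I$, minus its value at $-\infty$. Similarly, $T^-$ collects those with centres to the left, minus its value at $+\infty$. For $t$ in a compact subset of $I$, put $T_t^\pm(z)=T^\pm(t+z/\lambda_k)$, and define $S_t$ in the same way. For every $K$, estimate (7) applies to these functions once $k$ is large.

On the imaginary axis, $T_t^+$ is a sum of at most $n$ periodic functions with periods in $[\pi,\pi/\kappa]$. It is annihilated by the product of the corresponding difference operators. Inverting these one at a time and using (7), we get
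$$|T_t^+(iv)|\le C(1+|v|)^n\max_{|v'|\le n\pi/\kappa}|T_t^+(iv')|\le C(1+|v|)^n\|T_t^+\|_*.$$
The function $T_t^+(z)e^{-2\kappa z}(1-z)^{-n}$ is holomorphic and bounded in $\operatorname{Re}z\le0$. By the maximum principle for a half-plane, its modulus there is at most $C\|T_t^+\|_*$. Applying this at the point $t+X/\lambda_k$ gives the first of the inequalities
$$\|T_t^+\|_*\le Ce^{-\kappa X}\|T^+_{t+X/\lambda_k}\|_*,\qquad\|T^-_{t+X/\lambda_k}\|_*\le Ce^{-\kappa X}\|T_t^-\|_*,\tag{8}$$
and the second follows by reflection. They hold for $X\ge1$ and large $k$, provided both points lie in a fixed compact subset of $I$.

Suppose that $N_k=\|T^+_{t_k}\|_*+\|T^-_{t_k}\|_*\to\infty$ for points $t_k$ in a compact subset of $I$. By (7), the functions $T^\pm_{t_k}/N_k$ and $S_{t_k}/N_k$ converge along a subsequence to entire functions $f^\pm$ and $f$. Their sum is zero, and $f^+,f^-$ are not both zero.

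The rates in $S_{t_k}$ tend to $0$, so $S_{t_k}$ is constant or $V(n,3/2)$-valent on discs whose radii tend to infinity. Thus $f$ is constant or of finite valence, and is therefore a polynomial. By (8), $f^-$ is bounded on the positive axis, while $f^+$ grows exponentially there unless it is zero. So $f^+=0$. By symmetry $f^-=0$, a contradiction.

Hence $T^\pm$ are locally uniformly bounded. Now use (8) with $X$ a small multiple of $\lambda_k$, followed by (7) and Cauchy's estimate. It shows that $T^\pm$ and their derivatives tend to $0$ locally uniformly. The induction hypothesis applies to $S$ and gives (i). In case (ii), the successive removals leave only the constant $h_k(-\infty)$. ∎

Now consider a sequence
$$F_k(s,y)=c_{0,k}+\sum_{i=1}^nc_{i,k}\tanh\big(\alpha_{i,k}(s-\theta_{i,k}y-\tau_{i,k})\big),\qquad\alpha_{i,k}>0,\quad|\theta_{i,k}|\le1.\tag{9}$$
Passing to a subsequence, assume that all $\alpha_{i,k},\theta_{i,k},\tau_{i,k}$ converge in $[-\infty,\infty]$. Call a unit *active* if $\alpha_{i,k}\to\infty$ and $\tau_{i,k}\to0$.

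Group the active units by their limiting slopes $\vartheta_1<\dots<\vartheta_r$. Let $G_{j,k}$ be the sum of the $m_j$ units in group $j$, and put $H_k=F_k-\sum_jG_{j,k}$. As $s\to\pm\infty$, the function $G_{j,k}$ tends to $\pm\Delta_{j,k}$, where $\Delta_{j,k}$ is the sum of its coefficients.

**Lemma 5.** *Let $F_k$ be uniformly bounded near the origin. Then, for some $\rho>0$ and along a subsequence:*

*(i) $H_k$ converges uniformly near the origin to a continuous function;*

*(ii) $\Delta_{j,k}\to\Delta_j\in\mathbb R$, and $G_{j,k}\to\Delta_j\operatorname{sgn}(s-\vartheta_jy)$ uniformly on each set $\{|y|\le\rho,\ |s-\vartheta_jy|\ge\delta\}$, $\delta>0$.*

*Lemma 5 proof.* Choose $\rho$ so that $F_k$ is uniformly bounded on $\rho Q$. Decrease it so that, for large $k$, this square misses the lines $s=\theta_{i,k}y+\tau_{i,k}$ of all inactive units with $\alpha_{i,k}\to\infty$. Put
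$$A_k=1+\sum_j\ \sup_{s\in\mathbb R,\ |y|\le\rho}|G_{j,k}|.$$

The functions $H_k/A_k$ are uniformly bounded on $\rho Q$. Lemma 4(i), applied along arbitrary sequences of horizontal and vertical lines, shows that their gradients are locally uniformly bounded inside the square. Lemma 4(ii) and its mirror image, applied along horizontal intervals of length $\delta$, show that
$$\big(G_{j,k}-\Delta_{j,k}\operatorname{sgn}(s-\vartheta_jy)\big)/A_k\to0\tag{10}$$
uniformly on the sets in (ii). It remains to prove that $A_k$ is bounded.

Suppose $A_k\to\infty$ along a subsequence, so that $F_k/A_k\to0$ on $\rho Q$. Fix $\delta<\rho/(8n^2)$ and consider heights $\delta\le|y|\le\rho-\delta$. At these heights the points $\vartheta_jy$ are uniformly separated. On an interval $|s-\vartheta_jy|\le\delta'$ with small $\delta'$, we apply (10) to the other groups and obtain
$$G_{j,k}/A_k=-H_k/A_k+\text{const}+o(1).$$
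The oscillation of $G_{j,k}/A_k$ on this interval is therefore $O(\delta')+o(1)$. By (10), the same holds on the whole line.

Since $\delta'$ is arbitrary and the limits at $\pm\infty$ are opposite, $G_{j,k}/A_k\to0$ uniformly at these heights. Lemma 2(ii) extends this to the strip $|y|\le\rho$. Thus $A_k-1=o(A_k)$, a contradiction. ∎

Call a sequence *$M$-admissible on $I$* if it has the following property. For every $\delta>0$ there is $\rho>0$ such that
$$\operatorname{osc}_{s\in I}F_k(s,y)\le2+\delta,\qquad\sup_{s\in I}F_k(s,y)\le M+\delta$$
for all $y\in[-\rho,\rho]$ outside a set whose measure tends to $0$ as $k\to\infty$. We shall prove the following statement for every $m\ge1$.

$(\mathrm C_m)$ *Let $G_k$ be sums of $m$ units as in (9), with arbitrary real slopes and no constant term. Suppose that their limits at $s=+\infty$ converge to $\Delta$, and that the sequence is $M$-admissible on $\mathbb R$. Then*
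$$\limsup_k G_k(0)\le\begin{cases}|\Delta|+m-1,& m\text{ odd},\\ M+m-2,& m\text{ even}.\end{cases}$$

For such sums the limits at $\pm\infty$ are opposite, so the oscillation bound alone implies $(2-|\Delta|)$-admissibility.

**Lemma 6.** *Let $F_k$ be a subsequence given by Lemma 5 that is $M$-admissible on $[-1,1]$. Assume $(\mathrm C_{m_j})$ for all its groups. Put*
$$q=\sum_jm_j,\qquad\beta=\lim H_k(0),\qquad\beta^\pm=\beta\pm\sum_j\Delta_j,\qquad P=\limsup F_k(0).$$
*Then $P\le M+\Lambda_q-1$. If $q$ is odd, then also $P\le\max(\beta^-,\beta^+)+q-1$.*

*Lemma 6 proof.* Given $\delta>0$, take $\rho$ so small that $|H_k-\beta|\le\delta$ on $2\rho Q$ for large $k$. Consider heights $\rho'\le|y|\le\rho$, with $\rho'>0$ fixed. On a short interval around $\vartheta_jy$, the difference $F_k-G_{j,k}$ is constant up to $\delta+o(1)$. From the ends of this interval outwards, $G_{j,k}=\pm\Delta_j+o(1)$.

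Since $\delta$ and $\rho'$ are arbitrary, each group inherits the oscillation bound on $\mathbb R$. It is thus $(2-|\Delta_j|)$-admissible. The values of $F_k$ to the left and right of all these intervals give $\beta^\pm\le M$. This settles the case $q=0$.

Put $P_j=\limsup G_{j,k}(0)$. Let $e_j=0$ if $m_j$ is even. If $m_j$ is odd, let $e_j=1$ for $\Delta_j\ge0$ and $e_j=-1$ for $\Delta_j<0$. From $(\mathrm C_{m_j})$ and $|\Delta_j|\le1$ we get
$$P_j+\Delta_j\le m_j+e_j,\qquad P_j-\Delta_j\le m_j-e_j.\tag{11}$$
Moreover,
$$P\le\beta^-+\sum_j(P_j+\Delta_j)=\beta^++\sum_j(P_j-\Delta_j).\tag{12}$$
With $e=\sum e_j$, it follows that $P\le\max(\beta^-,\beta^+)+q-|e|$. Since $e\equiv q\pmod2$, the lemma follows unless $e=0$.

For $e=0$ we save a further $2$ on the first group. This group is the leftmost for $y>0$, where the constant in $F_k-G_{1,k}$ is $\beta^-+\Delta_1$. It is the rightmost for $y<0$, where the constant is $\beta^+-\Delta_1$. Hence
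$$\beta^-+2\Delta_1\le M,\qquad\beta^+-2\Delta_1\le M,$$
and $G_{1,k}$ is $M_1$-admissible with $M_1=M-\min(\beta^-+\Delta_1,\beta^+-\Delta_1)$.

By $(\mathrm C_{m_1})$, at least one of the following holds:
$$\beta^-+P_1+\Delta_1\le M+m_1+e_1-2,\qquad\beta^++P_1-\Delta_1\le M+m_1-e_1-2.$$
Indeed, the first holds if $e_1=1$ and the second if $e_1=-1$. If $e_1=0$, one of them is the inequality $P_1\le M_1+m_1-2$. Insert the valid inequality into (12) and use (11) for $j\ge2$. The result is $P\le M+q-2=M+\Lambda_q-1$. ∎

We now prove $(\mathrm C_m)$ by induction. The case $m=1$ follows from $|\tanh|\le1$.

Let $m\ge2$. We may assume that $M\le2-|\Delta|$ and that $G_k(0)$ tends to its upper limit. Replace $G_k(s,y)$ by $G_k(\lambda_ks+\theta_{1,k}y,\,y)$, where
$$\lambda_k=\max_i\big(|\theta_{i,k}-\theta_{1,k}|+|\tau_{i,k}|+1/\alpha_{i,k}\big).$$
This preserves $G_k(0)$, $\Delta$ and admissibility. Afterwards
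$$\theta_{1,k}=0,\qquad\max_i\big(|\theta_{i,k}|+|\tau_{i,k}|+1/\alpha_{i,k}\big)=1.$$
By Lemma 2 the sequence is uniformly bounded near the origin, so Lemma 5 applies. By the normalization, either some unit is inactive or there are at least two limiting slopes. Every group therefore has fewer than $m$ units, and Lemma 6 applies.

If all units are active, then $q=m$ and $\beta^\pm=\pm\Delta$, and Lemma 6 gives exactly $(\mathrm C_m)$. Otherwise $P\le M+\Lambda_{m-1}-1$. For even $m$ this equals $M+m-2$. For odd $m$ it equals $M+m-3\le m-1$. The induction is complete.

Finally, suppose the theorem fails. After changing signs if necessary, there is a sequence (9) that satisfies Assumption 1 with $p\to0$ and has $F_k(0)>\Lambda_n+\varepsilon$. It is $1$-admissible on $[-1,1]$, and uniformly bounded near the origin by Lemma 2. Along a subsequence, Lemma 6 gives $\limsup F_k(0)\le\Lambda_q\le\Lambda_n$, a contradiction. ∎

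### Theorem 3 proof

In case (a), put $\Lambda=2n-1+\varepsilon$ and take $p$ from Theorem 1. In case (b), put $\Lambda=\Lambda_n+\varepsilon$ and take $p\le1$ from Theorem 2. We construct, in four steps, a curve of gain at most $\Lambda$ and length at most $d^{3/2}(2n/p)^C$.

*Step 1: one random segment.* Let $X,U$ be standard Gaussian vectors in $\mathbb R^d$ and let $Y$ be uniform on $[-1,1]$, all independent. Put $K=(16/p)^2$ and
$$\Sigma=\{KYX+2nKsU:\ |s|\le1\}.$$
We claim that if $F$ is in the class and $|F(\xi_0)|>\Lambda$ for some $\xi_0\in B$, then
$$\Pr\big(\max_\Sigma|F|>1\big)\ge p/8.\tag{13}$$

Consider the function $(s,y)\mapsto F(\xi_0+KyX+2nKsU)$. A unit with $a_i\ne0$ has slope $-(a_i\cdot X)/(2n\,a_i\cdot U)$, which is a standard Cauchy variable divided by $2n$. So with probability at least $1-1/\pi>1/2$, all slopes lie in $[-1,1]$. By Theorem 1 or 2, the heights $y\in[-1,1]$ at which the modulus exceeds $1$ for some $|s|\le1$ then have measure greater than $p$. Thus $\xi_0+\Sigma$ meets $\{|F|>1\}$ with probability at least $p/4$.

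For fixed $Y$, the laws of $KYX$ and $\xi_0+KYX$ differ on any event by at most
$$\min\big(1,(K|Y|)^{-1}\big)\le(K|Y|)^{-1/2}.$$
The mean of the last expression is $2/\sqrt K=p/8$. This proves (13).

*Step 2: counting patterns.* Fix $N$ segments, each parametrized affinely by $s\in[-1,1]$. Let $\mathbf w\in\mathbb R^W$, $W=n(d+2)+1$, be the parameter vector of $F$, and let $g_j(\mathbf w,s)$ be the value of $F$ on segment $j$. The *pattern* of $\mathbf w$ is the set of $j$ with $\max_s|g_j|>1$. We show that the largest possible number of patterns satisfies
$$\Pi(N)\le(N+2)^W\,2^{(2nd)^C}.\tag{14}$$

Choose one representative of each pattern, all inside an open ball $|\mathbf w|<R$. Choose $t>1$ so close to $1$ that their patterns are unchanged at level $t$. By analyticity, we can also ensure that neither $t$ nor $-t$ is a critical or endpoint value of any of the corresponding functions $g_j(\mathbf w,\cdot)$.

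Let $Z_0$ be the sphere $|\mathbf w|=R$. For $j\ge1$, let $Z_j$ be the projection to the $\mathbf w$-space of the compact set
$$|\mathbf w|^2+v^2=R^2,\qquad s^2+u^2=1,\qquad g_j^2=t^2,\qquad u\,\partial_sg_j=0.$$
No representative lies in $Z=\bigcup_jZ_j$. Every point of the ball with $\max_s|g_j|=t$ lies in $Z_j$. Different representatives therefore lie in different components of $\mathbb R^W\setminus Z$.

These sets are definable in an o-minimal structure, and hence simultaneously triangulable [13]. Alexander duality and the Mayer–Vietoris inequality bound the number of components by
$$1+b_{W-1}(Z)\le1+\sum_{1\le\#J\le W}b_{W-\#J}\Big(\bigcap_{j\in J}Z_j\Big),$$
where $b_l$ denotes a Betti number. We use two known estimates.

- For a projection of a compact definable set, $b_l$ of the image is at most $\sum_{i=0}^lb_{l-i}(X_i)$, where $X_i$ is the $(i+1)$-fold fibre product of the set over its image [16].
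- The common zero set in $\mathbb R^k$ of Pfaffian functions of bounded degrees, with a common chain of length $r$, has total Betti number at most $2^{r(r-1)/2}(Ck)^{k+r}$. This is Khovanskii's bound; see [17].

The argument of each unit is quadratic in $(\mathbf w,s)$, and the base function satisfies $\sigma'=\sigma(1-\sigma)$ or $\sigma'(t)=-2t\sigma(t)$. The units thus form a Pfaffian chain of bounded degree. Each fibre product that occurs involves at most $CW^2$ variables and $nW^2$ units. This proves (14).

*Step 3: one curve for all weights.* Apply the $\epsilon$-net theorem [18] to the events $\{\max_\Sigma|F|>1\}$, for $F$ with rational parameters. It states that, for $N\ge64/p$, the probability that $N$ independent segments all miss some event of probability at least $p/8$ is at most
$$2\,\Pi(2N)\,2^{-pN/16}.$$
By (14), this is below $1/4$ for some $N\le(2nd/p)^C$. By Markov's inequality, with probability at least $3/4$ we also have $\sum_j(|X_j|+|U_j|)\le8N\sqrt d$.

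Fix segments with both properties and join their endpoints to the origin. We obtain a closed polygonal curve $\Gamma$ through the origin, of length at most $(2nd/p)^C$. By (13), for rational parameters, $\max_\Gamma|F|\le1$ implies $\max_B|F|\le\Lambda$. Continuity and homogeneity give (3) for all parameters. This finishes the proof for $d\le n$.

*Step 4: large dimension.* Let $d>n$, and let $\Gamma_0\subset\mathbb R^n$ be the curve of Step 3 in dimension $n$. Let $\mathcal A$ be the set of $n\times d$ matrices with orthonormal rows. Put $J=\lceil Cnd\log(2n)\rceil$. We claim that there are $d\times n$ matrices $T_1,\dots,T_J$, of norm at most $\sqrt d\,(2n)^C$, such that for every $A\in\mathcal A$ some $AT_j$ has least singular value at least $1$.

Start with independent standard Gaussian matrices $T_j$, and put $t=1/(4n^{3/2})$. For fixed $A$, the matrices $AT_j$ are independent standard Gaussian $n\times n$ matrices. If such a matrix has least singular value below $t$, then one of its columns is within $t\sqrt n$ of the span of the others. This has probability at most $n^{3/2}t=1/4$. By Hoeffding's inequality, with probability at least $1-e^{-J/8}$, more than half of the $AT_j$ have least singular value at least $t$.

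In the Hilbert–Schmidt norm, $\mathcal A$ has a $\delta$-net of at most $(3\sqrt n/\delta)^{nd}$ points. Take $\delta=c/n^2$. If the constant in $J$ is large enough, the preceding property holds at all points of the net with probability at least $3/4$. With probability at least $3/4$, the matrix $[T_1\cdots T_J]$ also has norm at most $C\sqrt{nJ}$ [19].

Fix matrices with both properties. If $A'$ is a net point nearest to $A$, then
$$\sum_j\|(A-A')T_j\|^2\le C^2nJ\delta^2<Jt^2/8,$$
provided $c$ is small. So fewer than half of the indices have $\|(A-A')T_j\|>t/2$. Some $AT_j$ therefore has least singular value at least $t/2$. Multiplying all $T_j$ by $2/t$ proves the claim.

Let $\Gamma$ traverse $T_1\Gamma_0,\dots,T_J\Gamma_0$ in turn. Its length is at most $d^{3/2}(2n/p)^C$. Any $F$ of the form (1) depends on $\xi$ only through $A\xi$, for some $A\in\mathcal A$. Choose $j$ for this $A$. For each $\xi\in B$ there is $z\in\mathbb R^n$ with $|z|\le1$ and $AT_jz=A\xi$. Since $F\circ T_j$ is a superposition of $n$ units on $\mathbb R^n$,
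$$|F(\xi)|=|F(T_jz)|\le\Lambda\max_{\Gamma_0}|F\circ T_j|\le\Lambda\max_\Gamma|F|.\qquad∎$$

### Theorem 4 proof

Part (a) was proved in Section 6. For (b), assume that the gain is finite.

Suppose that some $\xi_0\in B$ lies outside the convex hull of $\Gamma$. Choose a vector $e$ with $e\cdot(\xi-\xi_0)\le-1$ on $\Gamma$. As $\lambda\to\infty$, the unit $\sigma(\lambda e\cdot(\xi-\xi_0))$ tends to $0$ uniformly on $\Gamma$, while its value at $\xi_0$ is $\sigma(0)\ne0$. This is impossible, so the convex hull contains $B$. Nazarov's theorem [12, Theorem 5.1] states that a curve in $\mathbb R^d$ whose convex hull contains a unit ball has length at least $cd^{3/2}$.

Next, the number of points of $\Gamma$ on the hyperplane $\xi_1=\tau$, integrated over $\tau$, is at most $\ell$. For some $|\tau|<1$ this number is therefore less than $k=\lfloor\ell/2\rfloor+1$. Let $P$ be a polynomial of degree $k$ that vanishes at the second coordinates of these points. Choose $b$ with $\sigma^{(k)}(b)\ne0$, and put
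$$\Psi_\lambda(\xi)=P(\xi_2)\,\sigma^{(k)}(\lambda(\xi_1-\tau)+b).$$
As $\lambda\to\infty$, this function tends to $0$ uniformly on $\Gamma$ but not on $B$.

On the other hand, $\Psi_\lambda$ is a linear combination of the derivatives of order $k$ of $\sigma(\lambda(\xi_1-\tau)+\alpha\xi_2+b)$ with respect to $(\alpha,b)$, taken at $\alpha=0$. Replacing derivatives by finite differences shows that it is a locally uniform limit of superpositions of $(k+1)^2$ units. Finite gain thus forces $n<(k+1)^2\le(\ell/2+2)^2$. Since $\ell\ge c$ by the previous paragraph, we conclude that $\ell\ge c\sqrt n$. ∎
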